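# Spin Glass Field Theory: Sign and Infrared Singularity of the Longitudinal-Anomalous Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sign and the long-wavelength size of the longitudinal-anomalous part of the Gaussian free energy in the replica field theory of the Ising spin glass. We use the full mass-matrix, with no expansion in the order parameter. For any number $R$ of replica symmetry breaking steps, provided the replicon masses are positive, this part is a sum of nonnegative terms in the limit $n\to0$. It vanishes only for the zero-field paramagnet. We then treat the Parisi solution at any positive temperature and any field in the broken phase, using Lopatto's description of its order parameter and taking $R\to\infty$ at fixed momentum $k$. As $k\to0$, the longitudinal-anomalous part diverges as $1/k$ in a field and as $\ln(1/k)/k$ in zero field, and in both cases it dominates the replicon part. The diagonal propagator diverges as $k^{-3}$ at every interior overlap where the Parisi density is positive, and the longitudinal masses obey an inverse-square Weyl law. All amplitudes are given explicitly in terms of the mean-field solution.

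## 1. Introduction

The mean-field theory of the Edwards-Anderson spin glass [1] is the Sherrington-Kirkpatrick model [2]. Below the de Almeida-Thouless (AT) line [3] it is solved by Parisi's replica symmetry breaking (RSB) [4], whose order parameter is the distribution function $x(q)$ of the overlap. Any expansion about this solution starts from its Gaussian fluctuations. These are singular at long wavelengths, and the strength of the singularity bears on the dimensions in which the expansion can be used.

The fluctuations are governed by a four-replica mass-matrix. Temesvári *et al* [5] reduced it to replicon eigenvalues and longitudinal-anomalous (LA) blocks, and De Dominicis *et al* [6] obtained the reduction by Replica Fourier Transform (RFT). Pimentel and De Dominicis [7] transformed the fields themselves, and wrote the Gaussian free energy for $R$ steps of RSB as a replicon part plus an LA part. The LA part is a sum of logarithms of $R+2$ determinants. When the number $n$ of replicas tends to zero, all their multiplicities but one are negative.

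Explicit results come mostly from the truncated model, valid near the critical temperature. There the longitudinal masses were found by Thouless *et al* [8], and the full spectrum and the propagators by De Dominicis and Kondor [9,10]; see [11] for a review. The diagonal propagator has a $k^{-3}$ singularity, which was analysed further by Ferrero and Parisi [12]. The one-loop free energy of that model was considered in [13,14]. Away from the transition, the replicon zero modes are known to persist [15], and Crisanti and De Dominicis [16] studied the spectrum near zero temperature. More recently, Lopatto [17,18] established the form of $x(q)$ throughout the RSB phase.

It is remarked in [7], with reference to De Dominicis and Di Francesco [19], that the LA contribution to the free-energy fluctuations vanishes. The calculation in [19] concerns the term of order $n^2$ in the truncated model, which describes sample-to-sample fluctuations. The free energy itself is the term of order $n$. One may therefore ask whether its LA part has a definite sign, and how it compares with the replicon part.

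Here we answer both questions. Let $\varphi_{LA}(k)$ and $\varphi_{\mathcal R}(k)$ be the two parts for a mode of momentum $k$. For every $R$-step ansatz with positive replicon masses we show that $\varphi_{LA}>0$, unless both the field $H$ and the order parameter vanish.

For the Parisi solution, at fixed $\beta<\infty$ and $H\ge0$ in the RSB phase, let $[q_-,q_+]$ be the range of overlaps and let $\rho=x'$. Put $w(q)=\beta^4\,\mathbb E\chi_q^3$, where $\chi_q$ is the local susceptibility at scale $q$, defined in Section 2. We show that the limit $R\to\infty$ exists at each $k>0$, and that as $k\to0$

$$
\begin{aligned}
H>0:&\qquad \varphi_{LA}\sim\frac1k\int_{q_-}^{q_+}\frac{\sqrt{2w(q)\rho(q)}}{x(q)}\,dq, &&\varphi_{\mathcal R}=O(\ln(1/k)),\\
H=0:&\qquad \varphi_{LA}\sim\sqrt{\frac{2\beta}{\rho(0)}}\;\frac{\ln(1/k)}{k}, &&\varphi_{\mathcal R}=O(1/k).
\end{aligned}\tag{1}
$$

The sign $\sim$ means that the ratio tends to one. At any overlap $q\in(q_-,q_+)$ with $\rho(q)>0$, the diagonal propagator satisfies

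$$
G(q;k)\sim\sqrt{\frac{2w(q)}{\rho(q)}}\;\frac1{x(q)\,k^3},\tag{2}
$$

and its replicon part is $O(k^{-2})$. The longitudinal masses at zero momentum, in decreasing order, satisfy

$$
\lambda_j\sim\Big(\frac{\Gamma}{\pi j}\Big)^2\quad(j\to\infty),\qquad \Gamma=\int_{q_-}^{q_+}\sqrt{2w\rho}\;dq .\tag{3}
$$

With the values $w=1$, $\rho=2$ of the truncated model, (2) becomes the known law $1/(xk^3)$ [10,12]. As far as we know, the sign of $\varphi_{LA}$ and the laws (1)-(3) at general temperature and field are new. They are statements about the Gaussian replica theory, with the usual continuation in the block sizes taken as its definition.

Section 2 defines the quantities involved. Section 3 gives the sign of $\varphi_{LA}$ at finite $R$. Section 4 treats the limit $R\to\infty$ and proves (3). Sections 5 and 6 prove (1) and (2), and Section 7 discusses the consequences.

## 2. Spin Glass Model

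We take the Ising spin glass of [7] with unit coupling. Dividing its mass-matrix by the coordination number $z$ and setting $k^2=\mathbf p^2/z$ gives

$$
M^{ab,cd}=(k^2+1)\delta_{ab,cd}-\beta^2\big(\langle S^aS^bS^cS^d\rangle-\langle S^aS^b\rangle\langle S^cS^d\rangle\big).\tag{4}
$$

The averages have weight $\exp(\beta^2\sum_{(ab)}Q^{ab}S^aS^b+\beta H\sum_aS^a)$. Here $Q^{ab}$ is a Parisi matrix with block sizes $p_0=n,p_1,\dots,p_R,p_{R+1}=1$ and values $0\le Q_0<\dots<Q_R<1$. We put $Q_{-1}=0$.

We recall the block-diagonalization of [5-7]. The LA elements $M_j^{r,r'}$ have direct overlaps $r,r'$ and one cross-overlap $j$, with $M_{-1}^{r,r'}=0$. The replicon elements $M^{r,r}_{i,j}$ have two cross-overlaps. With $\nabla_j$ the backward difference in $j$, their RFTs are

$$
\hat M_t^{r,r'}=\sum_{j=t}^{R+1}p_j^{(r,r')}\nabla_jM_j^{r,r'},\qquad
\hat M^{r,r}_{u,v}=\sum_{i=u}^{R+1}\sum_{j=v}^{R+1}p_ip_j\nabla_i\nabla_jM^{r,r}_{i,j}.\tag{5}
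$$

For $r\le r'$, the weight $p_j^{(r,r')}$ equals $p_j$, $2p_j$ or $4p_j$ according as $j\le r$, $r<j\le r'$ or $j>r'$.

The replicon masses are the $\hat M^{r,r}_{u,v}$ with $u,v>r$. Let $\hat\Lambda_t$ be diagonal, with entries $\hat\Lambda_t^r=\hat M^{r,r}_{\max(t,r+1),r+1}$. The LA block $t=0,\dots,R+1$ is similar to $\hat\Delta_t\hat\Lambda_t$, where

$$
\hat\Delta_t^{r,r'}=\delta_{r,r'}-\frac{\hat M_t^{r,r'}\nu_t^{r'}}{4\hat\Lambda_t^{r'}},\qquad
\nu_t^r=\begin{cases}p_{r+1}-p_r,&r<t-1,\\ 2p_t-p_{t-1},&r=t-1,\\ 2(p_{r+1}-p_r),&r\ge t.\end{cases}\tag{6}
$$

The block $t=0$ is the longitudinal one.

By equation (150) of [7], the Gaussian free energy is $(2\beta)^{-1}\sum_{\mathbf p}(\varphi_{LA}+\varphi_{\mathcal R})$, up to a term independent of the masses. Put $L_t=\ln\det\hat\Delta_t$ and $D_rh=\sum_{u=r+1}^{R+1}(h_u-h_{u+1})/p_u$. Quantities with index $R+2$ are zero. Summing the multiplicities by parts gives

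$$
\varphi_{LA}=\lim_{n\to0}\sum_{t=0}^{R+1}\frac{L_t-L_{t+1}}{p_t},\qquad
\varphi_{\mathcal R}=-\frac12\lim_{n\to0}\sum_{r=0}^R(p_{r+1}-p_r)\,D_r^{\otimes2}\ln\hat M^{r,r},\tag{7}
$$

where $D_r^{\otimes2}$ acts on the two replicon indices.

For replicas with overlap $r$, the inverse transforms give the propagator $G^{ab,ab}$ as $G=G_{\mathcal R}+G_{LA}$, with

$$
G_{\mathcal R}=D_r^{\otimes2}\frac1{\hat M^{r,r}},\qquad
G_{LA}=4\sum_{t=0}^{r}\frac{Z_t-Z_{t+1}}{p_t}+2\sum_{t=r+1}^{R+1}\frac{Z_t-Z_{t+1}}{p_t},\tag{8}
$$

again at $n\to0$. Here $4Z_t=-(\hat\Delta_t^{-1}\hat M_t)^{r,r}/(\hat\Lambda_t^r)^2$ is the kernel $\hat F_t^{r,r}$ of [7]; see equations (81), (86) and (136) there.

The spin averages have a well-known representation on the tree [20,16]. Put $x(s)=p_j$ on $[Q_{j-1},Q_j)$ and $x(s)=1$ on $[Q_R,1]$. With $B$ a Brownian motion, let

$$
\begin{gathered}
\Phi_s+\tfrac12\beta^2(\Phi_{yy}+x\Phi_y^2)=0,\qquad \Phi(1,y)=\ln\cosh y,\\
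dY_s=\beta^2x\,\Phi_y(s,Y_s)\,ds+\beta\,dB_s,\qquad Y_0=\beta H .
\end{gathered}\tag{9}
$$

Write $m_s,\chi_s,\theta_s$ for $\Phi_y,\Phi_{yy},\Phi_{yyy}$ at $(s,Y_s)$, and $\mathbb E_s$ for the expectation given the path up to time $s$. Each replica follows a path of $Y$ and ends with a spin $S=\pm1$ of conditional mean $m_1$. Replicas with overlap $r$ share their path up to time $Q_r$ and continue independently. This prescription defines (4)-(8) for $0<n<p_1<\dots<p_R<1$.

We use the following standard facts, valid for every nondecreasing $x:[0,1]\to[0,1]$ (see [21], and Lemmas 2.1 and 3.1 of [18]). The $y$-derivatives of $\Phi$ of each positive order are continuous and bounded, uniformly in $x$. These derivatives and the paths of $Y$ converge uniformly when $x$ converges in $L^1$. Moreover $0<\chi_s\le1-m_s^2$, and

$$
dm=\beta\chi\,dB,\qquad d\chi=-\beta^2x\chi^2ds+\beta\theta\,dB,\qquad d\theta=-3\beta^2x\chi\theta\,ds+\beta\Phi_{yyyy}\,dB.\tag{10}
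$$

Replica labels will not be needed again, and from now on $a,b$ denote values of the overlap.

## 3. Finite Number of RSB Steps

In this section the ansatz need not be stationary. We assume only that the masses $\hat M^{r,r}_{r+1,r+1}$ are positive at $n=0$, and hence for small $n$. The sum in (7) is evaluated in three steps.

**1. Write the masses as covariances.** Put $m_{(j)}=m_{Q_j}$ for $j\le R$ and $m_{(R+1)}=S$. For a random variable $X$, let $\nabla_jX=\mathbb E_{Q_j}X-\mathbb E_{Q_{j-1}}X$ for $j\le R$, and $\nabla_{R+1}X=X-\mathbb E_{Q_R}X$.

With $a=Q_r$, the four-spin average in $M^{r,r}_{i,j}$ is $\mathbb E[\mathbb E_am_{(i)}^2\,\mathbb E_am_{(j)}^2]$. By (10) and $\chi_1=1-m_1^2$, for $u>r$,

$$
\sum_{j\ge u}p_j\,\mathbb E_a(\nabla_jS)^2=\mathbb E_a\Big[\chi_1+\beta^2\int_{Q_{u-1}}^1x\chi_s^2\,ds\Big]=\mathbb E_a\chi_{Q_{u-1}} .
$$

Hence $\hat M^{r,r}_{u,v}=\Lambda(Q_r;Q_{u-1},Q_{v-1})$ and $\hat\Lambda_t^r=\Lambda_{Q_{t-1}}(Q_r)$, where

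$$
\Lambda(a;s,s')=k^2+1-\beta^2\mathbb E[\mathbb E_a\chi_s\,\mathbb E_a\chi_{s'}],\qquad \Lambda_\tau(a)=\Lambda(a;a\vee\tau,a).\tag{11}
$$

For $\tau>a$ one has $\partial_\tau\Lambda_\tau(a)=x(\tau)\omega(a,\tau)$, with $\omega(a,\tau)=\beta^4\mathbb E[\chi_a\chi_\tau^2]>0$. In particular, every $\Lambda_\tau(Q_r)$ is positive.

For $a=Q_r\le b=Q_{r'}$, the four-spin average in $M_j^{r,r'}$ is

$$
\mathbb E[\mathbb E_{Q_j}m_a^2\,\mathbb E_{Q_j}m_b^2],\qquad \mathbb E[m_am_{(j)}m_b^2],\qquad \mathbb E[m_am_bm_{(j)}^2]\tag{12}
$$

for $j\le r$, $r\le j\le r'$ and $j\ge r'$ respectively. The product subtracted in (4) is the first expression at $j=-1$.

Introduce $W^a=Sm_a-\frac12m_a^2$. Its increment $\nabla_jW^a$ equals $\frac12\nabla_jm_a^2$ for $j\le r$, and $m_a\nabla_jS$ for $j>r$. The differences in $j$ of the three expressions (12) are therefore $4$, $2$ and $1$ times $\mathbb E[\nabla_jW^a\nabla_jW^b]$. These factors compensate the weights $1,2,4$ of the RFT, so that

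$$
\hat M_t^{r,r'}=-4\beta^2\sum_{j\ge t}p_j\,\mathbb E[\nabla_jW^a\,\nabla_jW^b].
$$

Write $d\,\mathbb E_sW^a=\beta U_s^a\,dB_s$. For $s\ge a$ one has $U_s^a=m_a\chi_s$. For $s<a$, differentiating the flow (9) gives $U_s^a=\mathbb E_s[m_a\chi_aJ_{s,a}]$, where $J_{s,a}=\exp(\beta^2\int_s^ax\chi)$. By (10), $\chi_aJ_{s,a}$ is a martingale in $a$. Itô's formula then gives, in both cases,

$$
U_s^a=m_{a\wedge s}\chi_s+\int_s^{a\vee s}V_{s,b}\,db,\qquad V_{s,b}=\beta^2\mathbb E_s[\chi_b\theta_bJ_{s,b}].\tag{13}
$$

Define the continuous positive semidefinite kernels

$$
P_s(a,b)=\beta^4\mathbb E[U_s^aU_s^b],\qquad K_\tau(a,b)=\beta^2\mathbb E[m_am_b\chi_1]+\int_\tau^1x(s)P_s(a,b)\,ds.\tag{14}
$$

We have obtained

$$
\hat M_t^{r,r'}=-4K_{Q_{t-1}}(Q_r,Q_{r'}).\tag{15}
$$

For $t=0$, this positivity is akin to the convexity of the Parisi functional proved by Auffinger and Chen [22].

**2. Collect the resolvent identities.** Consider a pair $(K,\sigma)$, consisting of a continuous positive semidefinite kernel and a finite positive measure on $[0,1]$. Its determinant is $\det(1+K)$ on $L^2(\sigma)$. Its resolvent kernel $g$ solves $g(a,b)=K(a,b)-\int K(a,s)g(s,b)\,\sigma(ds)$.

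For signed measures write $K(f,f')=\iint K\,df\,df'$ and $\|f\|_\sigma^2=\int(df/d\sigma)^2d\sigma$. As in Gaussian regression, $0\le g\le K$ as quadratic forms, and completing a square gives

$$
g(a,a)=\min_f\big\{K(\delta_a-f,\delta_a-f)+\|f\|_\sigma^2\big\}.\tag{16}
$$

The minimizer is $f=g(a,\cdot)\sigma$, and $g(a,b)=K(\delta_a-f,\delta_b)$. For two pairs, these two formulas imply

$$
g'(a,a)-g(a,a)=(K'-K)(\delta_a-f',\delta_a-f)-\int g(a,\cdot)\,g'(a,\cdot)\,d(\sigma'-\sigma).\tag{17}
$$

Adding $\epsilon\delta_a$ to $\sigma$ multiplies the determinant by $1+\epsilon g(a,a)$, and divides $g(a,a)$ by the same factor.

**3. Interpolate between the blocks.** Put $Q(\eta)=Q_r$ for $p_r<\eta\le p_{r+1}$, and let $dx$ be the image under $Q$ of Lebesgue measure on $(n,1]$. Complete the graph of $x$ by vertical segments to a staircase from $(0,n)$ to $(1,1)$. To each point $(\tau,\xi)$ of the staircase attach the measure

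$$
\sigma^0_{\tau,\xi}=\int_n^1\frac{1+\mathbf 1_{\eta>\xi}}{\Lambda_\tau(Q(\eta))}\,\delta_{Q(\eta)}\,d\eta .\tag{18}
$$

For $Q_0\le\tau\le Q_R$ put also

$$
\sigma_\tau=\sigma^0_{\tau,\xi}+\frac{\xi\,\delta_\tau}{\Lambda_\tau(\tau)}=\frac{\nu_\tau}{\Lambda_\tau},\qquad \nu_\tau=(1+\mathbf 1_{(\tau,1]})\,dx+x(\tau)\delta_\tau .\tag{19}
$$

This measure does not depend on $\xi$. By (6) and (15), $\det\hat\Delta_t$ is the determinant of $(K_\tau,\sigma_\tau)$ at $\tau=Q_{t-1}$ when $t\ge1$. For $t=0$ it is the determinant of $(K_0,\sigma^0_{0,n})$.

Let $N(\tau,\xi)$ be the logarithm of the determinant of $(K_\tau,\sigma^0_{\tau,\xi})$, and let $g^0$ be its resolvent kernel. Define

$$
\begin{gathered}
\gamma(\xi)=\frac{g^0(\tau,\tau)}{\Lambda_\tau(\tau)}\qquad\text{at }\tau=Q(\xi),\\
\Theta_1(\tau)=\operatorname{Tr}\big[(1+K_\tau)^{-1}P_\tau\big],\qquad
\Theta_2(\tau)=\int_{[0,\tau)}\frac{\omega(b,\tau)\,g^0(b,b)}{\Lambda_\tau(b)^2}\,dx(b)\qquad\text{at }\xi=x(\tau).
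\end{gathered}\tag{20}
$$

The trace is taken on $L^2(\sigma^0_{\tau,\xi})$. All three quantities are nonnegative, and we put $\Theta=\Theta_1+\Theta_2$.

Along a horizontal segment only $K_\tau$ and $\Lambda_\tau$ change. Along a vertical segment mass is removed at the single point $\tau$. Therefore

$$
\partial_\tau N=-\xi\,\Theta\quad\text{(horizontal)},\qquad \partial_\xi N=-\gamma,\quad\partial_\xi\gamma=\gamma^2\quad\text{(vertical)}.\tag{21}
$$

Put $\psi(\xi)=\xi^{-1}\ln(1+\xi\gamma(\xi))$. Evaluate $L_t$ and $L_{t+1}$ from (19) at the two ends of the segment of height $p_t$. For $1\le t\le R$ this gives

$$
\frac{L_t-L_{t+1}}{p_t}=\int_{Q_{t-1}}^{Q_t}\Theta\,d\tau+\psi(p_t-)-\psi(p_t+).
$$

For $t=0$ the same formula holds without the term $\psi(p_0-)$. The last block gives $L_{R+1}=N(1,1)+\int_{Q_R}^1\Theta\,d\tau+\psi(1-)$.

In the sum over $t$, the values of $\psi$ regroup into its increments along the vertical segments. On those segments (21) gives $\psi'=[\xi\gamma-\ln(1+\xi\gamma)]/\xi^2$, which lies between $0$ and $\gamma^2/2$. All the kernels are continuous in $n$, so we may let $n\to0$. This proves the following.

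**Result 1.** *For any $R$-step ansatz with positive replicon masses,*

$$
\varphi_{LA}=N(1,1)+\int_0^1\Theta\,d\tau+\int_0^1\frac{\xi\gamma-\ln(1+\xi\gamma)}{\xi^2}\,d\xi .\tag{22}
$$

*Each term is nonnegative. The sum is strictly positive unless $H=0$ and $Q_R=0$.*

The strict inequality holds because $K_1(Q_R,Q_R)=\beta^2\mathbb E[m_{Q_R}^2\chi_1]>0$, which makes $N(1,1)>0$.

Integrating (21) along the whole staircase also gives a sum rule for the longitudinal determinant,

$$
N(0,0)=N(1,1)+\int_0^1x\,\Theta\,d\tau+\int_0^1\gamma\,d\xi,\qquad N(\tau,\xi)\le N(0,0).\tag{23}
$$

As a check, take $R=0$, with replicon and anomalous masses $M_{\mathcal R}$ and $M_A$. Then (22) becomes

$$
\varphi_{LA}=\ln\frac{M_A}{M_{\mathcal R}}-\frac{M_A-M_{\mathcal R}}{2M_A}+\frac{\beta^2\operatorname{Var}(m_{Q_0}^2)}{2M_A},\tag{24}
$$

in agreement with equation (154) of [7].

## 4. Full Replica Symmetry Breaking

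By the RSB phase we mean the set of $(\beta,H)$ where the measure $dx$ minimizing the Parisi functional is not a point mass. It contains the region below the AT line [23]. We use Theorem 1.1 of [17] and Theorem 1.1 of [18]. They state that in this phase the support of $dx$ is an interval $I=[q_-,q_+]$ with $q_-<q_+<1$. On its interior $dx$ has a density $\rho$, smooth up to the endpoints, and there is an atom at $q_+$. In addition:

- for $H>0$, one has $q_->0$, there is an atom at $q_-$, and $\rho>0$ on $I$;
- for $H=0$ and $\beta>1$, one has $q_-=0$ and $x(0)=0$.

Stationarity gives $\mathbb Em_s^2=s$ on $I$ [18,21]. Differentiating twice with (10), one finds on $[q_-,q_+)$

$$
\beta^2\mathbb E\chi_s^2=1,\qquad x(s)=\frac{\mathbb E\theta_s^2}{2\,\mathbb E\chi_s^3}.\tag{25}
$$

In particular $\Lambda(a;a,a)=k^2$ on $I$. We keep the definitions of Section 3, with $n=0$ and $Q(\xi)=\inf\{s:x(s)\ge\xi\}$. The letters $c,C$ denote positive constants that may depend on $\beta$ and $H$, but not on $k$ or $\tau$.

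**1. The density at the origin.** For $H=0$ one has $\chi_0=1/\beta$ and $\theta_0=0$. Thus (10) and (25) give

$$
w(0)=\beta,\qquad \rho(0)=\tfrac12\beta^5\,\Phi_{yyyy}(0,0)^2 .\tag{26}
$$

The positivity of $\rho(0)$ is known (see [24] and references there), and we include a short proof. Start $Y$ at $y>0$, and stop it at the time $T$ of its first zero, or at $T=1$ if there is none. In both cases $-\theta_T=2(m_T-m_T^3)\ge0$. By (10), $\theta_sJ_{0,s}^3$ is a martingale. Before time $T$, the drift of $m-m^3$ is $-3\beta^2m\chi^2\ge-3\beta^2(m-m^3)$. Hence

$$
-\theta_0\ge2\,\mathbb E[m_T-m_T^3]\ge2e^{-3\beta^2}(m_0-m_0^3).
$$

Dividing by $y$ and letting $y\to0$ shows that $\Phi_{yyyy}(0,0)<0$.

It follows that, in zero and nonzero field alike,

$$
cs\le x(s)\le Cs\quad(q_-\le s\le1),\qquad \Lambda_\tau(b)\ge k^2+c\,\tau(\tau-b)\quad(b\in I,\ b\le\tau).\tag{27}
$$

For $b\in I$ with $b\ge\tau$, one has $\Lambda_\tau(b)=k^2$.

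**2. The structure of the kernel.** We show that $K_\tau$ is the covariance of a time-changed Brownian motion plus a smoother term. For a signed measure $f$, call $F(s)=f((s,1])$ its tail. Put

$$
X_s=\int m_{a\wedge s}\,f(da)=X_0+\int_0^sF\,dm .
$$

For any $x$, (13) and (14) give

$$
\begin{gathered}
U_s^f:=\int U_s^a\,f(da)=\chi_sX_s+\int_s^1F(b)V_{s,b}\,db,\\
K_\tau(f,f)=\beta^2\mathbb E[\chi_1X_1^2]+\beta^4\int_\tau^1x\,\mathbb E(U_s^f)^2ds .
\end{gathered}\tag{28}
$$

Call $\alpha_s$ regular if it is a bounded function of $Y_s$ with bounded derivatives of all orders. The drift in (9) has bounded derivatives. Hence $\mathbb E_b\alpha_s=\alpha(b,Y_b)$ is regular for $b\le s$, and so is $V_{s,b}$, with bounds uniform in the times and in $x$. Itô's formula gives

$$
\begin{aligned}
\mathbb E[\alpha_sX_s]&=X_0\,\mathbb E\alpha_s+\beta^2\int_0^sF(b)\,\mathbb E[\alpha_y\chi_b]\,db,\\
\mathbb E[\alpha_sX_s^2]&=X_0^2\,\mathbb E\alpha_s+\beta^2\int_0^sF(b)^2\,\mathbb E[\alpha_s\chi_b^2]\,db+2\beta^2\int_0^sF(b)\,\mathbb E[\alpha_y\chi_bX_b]\,db,
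\end{aligned}
$$

where $\alpha_y$ is evaluated at $(b,Y_b)$. The first identity applies to the last term of the second.

Insert these identities in (28). The terms containing $F(b)^2$ add up to $\int w_\tau F^2$, where

$$
w_\tau(b)=\beta^4\,\mathbb E\Big[\chi_b^2\Big(\chi_1+\beta^2\int_{b\vee\tau}^1x\chi_s^2\,ds\Big)\Big]=\beta^4\,\mathbb E[\chi_b^2\chi_{b\vee\tau}].
$$

The remaining terms make up a quadratic form in $(X_0,F)$ with a bounded kernel. In particular $K_\tau(a,b)$ is Lipschitz in each argument, uniformly in $\tau$ and $x$.

Now take the Parisi solution, and let $f$ be supported in $I$. If $H=0$, then $X_0=0$. If $H>0$, then $F=f(I)$ on $[0,q_-)$, so that $X_0=(m_0/q_-)\int_0^{q_-}F$. In both cases we obtain

$$
K_\tau(f,f)=\int_0^1w_\tau F^2+\int_0^1F\,A_\tau F,\tag{29}
$$

where $c\le w_\tau\le C$ and $A_\tau$ is a symmetric integral operator with kernel bounded by $C$.

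We also have the bounds

$$
c\|F\|_2^2\le K_\tau(f,f)\le C\|F\|_2^2,\qquad P_\tau(f,f)\le C\|F\|_2^2,\qquad |U_\tau^f|\le C\|F\|_1\ \text{ for }\tau<q_- ,\tag{30}
$$

with norms taken for Lebesgue measure. The upper bounds follow from (28), the last one because $X_\tau=f(I)m_\tau$ for $\tau<q_-$. For the lower bound, Hölder's inequality gives

$$
(\mathbb EX_1^2)^2\le\mathbb E[\chi_1X_1^2]\,(\mathbb EX_1^4)^{1/2}\,(\mathbb E\cosh^4Y_1)^{1/2}.
$$

It remains to use $\mathbb EX_1^2\ge c\|F\|_2^2$ and the Burkholder bound $\mathbb EX_1^4\le C\|F\|_2^4$.

**3. The limit $R\to\infty$.** Fix $k>0$, and take any sequence of finite-step ansätze whose functions $Q(\xi)$ converge uniformly to that of the Parisi solution. Their functions $x$ converge in $L^1$ and at every continuity point. Thus $\Lambda,\omega,P,K$ converge uniformly, and eventually $\Lambda_\tau\ge k^2/2$ on $[Q_0,Q_R]$.

By (18), all the operators can be realized on $L^2(d\eta)$. Their kernels and the diagonals of those kernels are bounded and converge almost everywhere. Hence the resolvent kernels converge, and so do the determinants, by the Fredholm series. It follows that $\gamma$ and $\Theta$ converge boundedly almost everywhere, and (22) and (23) pass to the limit.

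In the replicon sector, $D_r$ acts on a function $h_u=h(Q_{u-1})$ as $h(1)-\int_a^1h'(s)\,ds/x(s)$, with $a=Q_r$. The denominators cancel, because

$$
\partial_s\Lambda=\beta^4x(s)\,\mathbb E[\mathbb E_a\chi_s^2\,\mathbb E_a\chi_{s'}],\qquad
\partial_s\partial_{s'}\Lambda=-\beta^6x(s)x(s')\,\mathbb E[\mathbb E_a\chi_s^2\,\mathbb E_a\chi_{s'}^2].\tag{31}
$$

Thus $\varphi_{\mathcal R}$ converges. So does $G_{\mathcal R}$, when $Q_r$ tends to a point of $(q_-,q_+)$.

It remains to treat $G_{LA}$. Let $g_\tau$ be the resolvent kernel of $(K_\tau,\sigma_\tau)$, and let $f_\tau$ be the minimizer in (16) at $a=Q_r$. Put $Z(\tau)=g_\tau(a,a)/\Lambda_\tau(a)^2$, so that $Z_t=Z(Q_{t-1})$ for $t\ge1$. Applying (17) to the blocks $0$ and $1$ gives

$$
Z_*:=\lim_{n\to0}\frac{Z_0-Z_1}{n}=\frac1{\Lambda_0(a)^2}\Big[\int_0^{Q_0}P_s(\delta_a-f_{Q_0},\delta_a-f_{Q_0})\,ds+\frac{g_{Q_0}(a,Q_0)^2}{\Lambda_0(Q_0)}\Big].\tag{32}
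$$

For $\tau<\tau'$, both $K_\tau-K_{\tau'}$ and $\Lambda_\tau-\Lambda_{\tau'}$ are $O(\int_\tau^{\tau'}x)$. For a Lipschitz function $\phi$, integration by parts gives $\int\phi\,d(\nu_{\tau'}-\nu_\tau)=\int_\tau^{\tau'}x\phi'$. The functions $g_\tau(a,\cdot)$ are uniformly Lipschitz by Step 2, and the $\Lambda_\tau$ are so by Itô's formula. Hence (17) shows that $Z$ is Lipschitz, with $|Z'|\le C_k\,x$ and $C_k$ independent of $R$.

The sums over $1\le t\le R$ in (8) are integrals of $-Z'/x$. The functions $Z$ converge pointwise, so their bounded derivatives converge weakly. An $\epsilon$-neighbourhood of $q_\pm$ contributes only $O(C_k\epsilon)$. Therefore $G_{LA}$ converges to

$$
G_{LA}=4Z_*-4\int_{q_-}^a\frac{Z'}{x}\,d\tau-2\int_a^{q_+}\frac{Z'}{x}\,d\tau+2Z(q_+),\tag{33}
$$

where $Z_*$ is given by (32) with $Q_0=q_-$.

**4. The longitudinal spectrum.** In the limit, the block $t=0$ is $k^2+K_0$ acting on $L^2(2\,dx)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K_0$.

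We use Krein's formula for a string [25]. For a finite measure on $[0,l]$ whose absolutely continuous part has density $\varrho$, the $j$th eigenvalue of the kernel $\min(y,y')$, multiplied by $j^2$, tends to $(\pi^{-1}\int\sqrt\varrho\,)^2$.

Since $w_0=w$, the first term of (29) is the form of this kernel in the variable $y=\int_0^aw$. In that variable $\varrho=2\rho/w$, so its eigenvalues obey (3). The operator $A_0$ is compact. For each $\epsilon>0$, the second term of (29) is therefore at most $\epsilon$ times the first, in absolute value, on a subspace of finite codimension. The min-max principle now gives (3) for the $\lambda_j$.

Using $\int_0^\infty\ln(1+y^{-2})\,dy=\pi$, we deduce

$$
N(0,0)=\sum_j\ln(1+\lambda_j/k^2)\sim\Gamma/k\qquad(k\to0).\tag{34}
$$

Steps 3 and 4 establish the following.

**Result 2.** *In the RSB phase and for every $k>0$, the quantities $\varphi_{LA}$, $\varphi_{\mathcal R}$ and, at interior overlaps, $G$ have limits along every uniform finite-step approximation of the Parisi solution. The limits do not depend on the approximation. The limit $\varphi_{LA}$ is given by (22) and is strictly positive. The longitudinal masses obey (3).*

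## 5. Free Energy at Small Momentum

For small $k$, the minimizer in (16) concentrates within a distance of order $k$ from $a$. On that scale only the first term of (29) matters. We first make this precise and then evaluate (22).

**1. The local limit.** Let $k\to0$. Suppose that $a_k\to a\in[q_-,q_+)$, that $(a_k-q_-)/k\to\infty$, and that $\tau_k\le a_k$. Let $\sigma_k$ be finite measures on $I$. Suppose that, in the variable $\zeta=(s-a_k)/k$, the measures $k\sigma_k$ converge vaguely to a measure $\tilde\sigma$ with constant densities $\rho_-\ge0$ for $\zeta<0$ and $\rho_+>0$ for $\zeta>0$. We claim that the resolvent kernel of $(K_{\tau_k},\sigma_k)$ satisfies

$$
\frac{g(a_k,a_k)}k\longrightarrow g_*=\frac{\sqrt{w(a)}}{\sqrt{\rho_-}+\sqrt{\rho_+}} .\tag{35}
$$

Put $\phi(\zeta)=g_*\exp(-\sqrt{w(a)\rho_\pm}\,|\zeta|)$ for $\pm\zeta\ge0$. Then $\int\phi\,d\tilde\sigma=1$, the tail of $\delta_0-\phi\tilde\sigma$ is $\phi'/w(a)$, and

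$$
\int\frac{\phi'^2}{w(a)}\,d\zeta+\int\phi^2d\tilde\sigma=g_* .
$$

For fixed $\ell$, define the cut-off function $\phi_k(s)=k\,\phi(\zeta)(1-|\zeta|/\ell)_+$. On its support $w_{\tau_k}\to w(a)$ uniformly.

For the upper bound, take $f=\phi_k\sigma_k/\int\phi_k\,d\sigma_k$ in (16). The tail of $\delta_{a_k}-f$ is bounded by one and supported in $|\zeta|\le\ell$. The second term of (29) is therefore $O(k^2)$. The other terms, divided by $k$, tend to $g_*$ as $k\to0$ and then $\ell\to\infty$.

For the lower bound, let $f$ be the minimizer and $F$ the tail of $\delta_{a_k}-f$. The upper bound and (30) give $\|F\|_2^2=O(k)$. Split $F$ into its parts $F_{\rm in}$ and $F_{\rm out}$ inside and outside the window $-\ell\le\zeta<\ell$. The part $F_{\rm out}$ is again the tail of a measure on $I$, so (29) is nonnegative on it. The terms in $A_{\tau_k}$ that involve $F_{\rm in}$ are $O(\|F_{\rm in}\|_1\|F\|_1)=O(k^{3/2})$. Hence

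$$
g(a_k,a_k)+O(k^{3/2})\ \ge\ \int w_{\tau_k}F_{\rm in}^2+\|f\|_{\sigma_k}^2\ \ge\ 2\phi_k(a_k)-\int\frac{\phi_k'^2}{w_{\tau_k}}-\int\phi_k^2\,d\sigma_k .
$$

In the last step we completed two squares and used $\int F\phi_k'+\int\phi_k\,df=\phi_k(a_k)$. Dividing by $k$, and letting $k\to0$ and then $\ell\to\infty$, proves (35).

**2. The integrands.** Put $\kappa=\sqrt{w/(2\rho)}$, and consider $k\to0$ in either of two regimes:

- $\tau=\tau_*\in(q_-,q_+)$ is fixed, with $\rho(\tau_*)>0$;
- $H=0$, $\tau\to\tau_*=0$ and $\tau/k\to\infty$.

In both regimes we claim that

$$
k\,\gamma(x(\tau))\to\kappa(\tau_*),\qquad k\,x(\tau)\,\Theta_2(\tau)\to\rho(\tau_*)\kappa(\tau_*).\tag{36}
$$

To the right of $\tau$, the measure $\sigma^0$ has density $2\rho/k^2$. To the left, (27) gives

$$
k\int_{q_-}^\tau\frac{db}{\Lambda_\tau(b)}\le C\,\frac k\tau\ln\Big(1+\frac{\tau^2}{k^2}\Big)\to0.\tag{37}
$$

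Thus (35) applies with $\rho_-=0$ and $\rho_+=2\rho(\tau_*)$. It gives $g^0(\tau,\tau)\sim k\kappa(\tau_*)$, which is the first limit.

For the second limit, $0\le g^0\le K_\tau$ and (30) imply

$$
\big|\sqrt{g^0(b,b)}-\sqrt{g^0(\tau,\tau)}\big|^2\le C(\tau-b).
$$

By (27) and (37), $kx(\tau)\int_{q_-}^\tau(\tau-b)\Lambda_\tau(b)^{-2}db\to0$. We may therefore replace $g^0(b,b)$ by $g^0(\tau,\tau)$ in $\Theta_2$. The atom at $q_-$, present when $H>0$, contributes only $O(1)$ to $\Theta_2$.

Now substitute $b=\tau-k^2\zeta/x(\tau)$. Then $\Lambda_\tau(b)/k^2$ is at least $1+c\zeta$ and tends to $1+w(\tau_*)\zeta$. By dominated convergence,

$$
k^2x(\tau)\int_{q_-}^\tau\frac{\omega(b,\tau)\rho(b)}{\Lambda_\tau(b)^2}\,db\to\rho(\tau_*)\int_0^\infty\frac{w(\tau_*)\,d\zeta}{(1+w(\tau_*)\zeta)^2}=\rho(\tau_*).
$$

This proves (36).

**3. Nonzero field.** Multiply the sum rule (23) by $k$. Its left side tends to $\Gamma$ by (34). On the right, all terms are nonnegative, and the two limits (36) already account for $\int2\rho\kappa\,dq=\Gamma$.

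If nonnegative functions $h_k$ satisfy $\liminf h_k\ge h\ge0$ and $\int h_k\to\int h<\infty$, then $h_k\to h$ in $L^1$. This gives $kN(1,1)\to0$ and, in $L^1$,

$$
kx\Theta\to\rho\kappa\,\mathbf 1_{(q_-,q_+)},\qquad k\gamma(\xi)\to\kappa(Q(\xi))\,\mathbf 1_{q_-<Q(\xi)<q_+}.\tag{38}
$$

Formula (22) contains the same integrands, divided by $x$ and by $\xi$. These divisors are bounded below except on two ranges, each of which contributes $O(1)$:

- For $\tau<q_-$ one has $\Theta_2=0$, and (30) gives
$$\Theta_1=\beta^4\,\mathbb E\sup_f\frac{(U_\tau^f)^2}{\|f\|_{\sigma^0}^2+K_\tau(f,f)}\le C .$$
- For $\xi\le x(q_-)$, the choice $f=\delta_{q_-}$ in (16) gives $\gamma\le1/x(q_-)$, and the integrand in (22) is at most $\gamma^2/2$.

For $\xi>x(q_-)$ the logarithm in (22) contributes $O(\ln(1/k))$, since $\gamma\le C/k^2$. Hence (38) gives $k\varphi_{LA}\to\int_{q_-}^{q_+}(2\rho\kappa/x)\,dq$.

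**4. Zero field.** By (30), $P_\tau\le CK_\tau$ as forms. Therefore

$$
\Theta_1\le C\operatorname{Tr}\big[K_\tau(1+K_\tau)^{-1}\big]\le CN(0,0)=O(1/k),
$$

uniformly in $\tau$. For the other terms of (22), fix a large $\ell$ and a small $\delta$, and divide the range of $\tau=Q(\xi)$ into three parts.

- For $\tau\ge\delta$, including the term $N(1,1)$, the sum rule (23) bounds the contribution by $N(0,0)/x(\delta)=O(1/k)$.
- For $\tau\le\ell k$, use $g^0(b,b)\le K_\tau(b,b)\le Cb$. This gives $\Theta_2\le C\tau^2/k^4$ and $\gamma/\xi\le C/k^2$, so the contribution is again $O(1/k)$.
- For $\ell k\le\tau\le\delta$, the integrand with respect to $d\tau$ is $\Theta_2+\rho\,[x\gamma-\ln(1+x\gamma)]/x^2$. In the second regime of Step 2 one has $x\gamma\to\infty$, and by (36) each of the two terms is asymptotic to $\kappa(0)/(k\tau)$.

Given $\epsilon>0$, we can thus choose $\ell$ and $\delta$ so that, for small $k$, the last integrand is within a factor $1\pm\epsilon$ of $2\kappa(0)/(k\tau)$. Integrating gives $\varphi_{LA}\sim2\kappa(0)\ln(1/k)/k$. By (26), $2\kappa(0)=\sqrt{2\beta/\rho(0)}$.

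**5. The replicon part.** Let $a\in I$ and put $y=s+s'-2a$. By (27) and (31), $\Lambda(a;s,s')\ge k^2+c\,y(a+y)$. Since $q_+<1$, the terms of $D^{\otimes2}$ with $s=1$ or $s'=1$ stay bounded. For $k\le1$, (31) then gives

$$
\big|D^{\otimes2}\ln\Lambda\big|\le C+C\int_0^2\frac{y\,dy}{(k^2+ay+y^2)^2},\qquad
\big|D^{\otimes2}\Lambda^{-1}\big|\le C+C\int_0^2\frac{y\,dy}{(k^2+ay+y^2)^3}.\tag{39}
$$

For $a$ bounded away from zero, these bounds are $O(\ln(1/k))$ and $O(k^{-2})$. This settles $\varphi_{\mathcal R}$ for $H>0$, and the atom at $q_+$ for $H=0$. Integrating the first integral in (39) over $a>0$ gives $\int_0^2dy/(k^2+y^2)=O(1/k)$, which settles the rest.

Steps 3-5 establish the following.

**Result 3.** *At every $\beta<\infty$ and $H\ge0$ in the RSB phase, (1) holds. In particular $\varphi_{\mathcal R}/\varphi_{LA}\to0$ as $k\to0$.*

## 6. Propagator at Small Momentum

Fix $a\in(q_-,q_+)$ with $\rho(a)>0$, and let the constants depend on $a$. By (39), $G_{\mathcal R}=O(k^{-2})$. We evaluate the terms of (33) in turn.

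**1. The blocks $\tau\ge a$.** Take $f=\delta_\tau$ in (16). By (19), (27) and (30),

$$
g_\tau(a,a)\le C(\tau-a)+k^2/x(\tau)\le C\Lambda_\tau(a).
$$

Hence $Z(\tau)\le Ck^{-2}$ on $[a,q_+]$. After an integration by parts, the last two terms of (33) are $O(k^{-2})$.

**2. The blocks $\tau\le a$.** Here $Z(\tau)=g_\tau(a,a)/k^4$. Taking $f$ uniform on $[a,a+k]$ gives $g_\tau(a,a)\le Ck$, uniformly in $\tau$. For fixed $\tau\in[q_-,a)$, (35) applies with $\rho_\pm=2\rho(a)$, and gives $k^3Z(\tau)\to\kappa(a)/2$.

Integrate by parts:

$$
-\int_{q_-}^a\frac{Z'}x\,d\tau=\frac{Z(q_-)-Z(a)}{x(a)}+\int_{q_-}^a\big(Z(q_-)-Z(\tau)\big)\frac{\rho}{x^2}\,d\tau .\tag{40}
$$

There is no boundary term at $q_-$, because $|Z'|\le C_kx$. Four times the first term on the right is asymptotic to $2\kappa(a)/(x(a)k^3)$, which is the right side of (2).

For $H>0$, the remaining integral is $o(k^{-3})$ by dominated convergence. For $H=0$ the same follows once we prove

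$$
|g_\tau(a,a)-g_0(a,a)|\le Ck\tau^2,\qquad 0\le\tau\le a/2.\tag{41}
$$

Both (41) and the estimate of $Z_*$ require a bound on the minimizer far from $a$.

**3. The minimizer far from $a$.** Put $a'=(q_-+a)/2$. For $q_-\le\tau\le a'$, let $F_\tau$ be the tail of $\delta_a-f_\tau$. We claim that

$$
\|F_\tau\|_1\le Ck,\qquad |F_\tau|\le Ck\ \text{ on }[0,a'].\tag{42}
$$

First drop $A_\tau$ from (29). Let $f^\circ$ be the minimizer of the resulting problem and $F^\circ$ the tail of $\delta_a-f^\circ$. The resolvent kernel at $(a,b)$ is $\phi(b)=\int_0^bw_\tau F^\circ$, and $f^\circ=\phi\sigma_\tau$. The trial measure of Step 2 gives $\phi(a)\le Ck$.

These relations are the Euler-Lagrange equations for maximizing

$$
2\phi(a)-\int\phi'^2/w_\tau-\int\phi^2d\sigma_\tau\qquad\text{subject to }\phi(0)=0.
$$

The maximizer is unique, and replacing $\phi$ by $|\phi|$ does not lower the value. Hence $\phi\ge0$ and $f^\circ\ge0$.

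It follows that $F^\circ\le0$ on $[a,1]$ and that $F^\circ$ is nondecreasing on $[0,a)$. Also $F^\circ(0)\ge0$, because $\phi\ge0=\phi(0)$. Consequently

$$
\int w_\tau|F^\circ|=2\phi(a)-\phi(1)\le Ck,
$$

and monotonicity gives $0\le F^\circ\le Ck$ on $[0,a']$.

Now let $\Xi=F_\tau-F^\circ$, which is the tail of $\varepsilon=f^\circ-f_\tau$. Subtracting the Euler-Lagrange equations of the two problems shows that $\varepsilon$ is the unique minimizer of

$$
\int\big(w_\tau\Xi^2+2\,\Xi\,A_\tau F_\tau\big)+\|\varepsilon\|^2_{\sigma_\tau},\tag{43}
$$

with $F_\tau$ held fixed. Testing against $\varepsilon$ itself gives

$$
K_\tau(\varepsilon,\varepsilon)+\|\varepsilon\|_{\sigma_\tau}^2=-\int\Xi\,A_\tau F^\circ .
$$

By (30), $\|\Xi\|_2\le C\|F^\circ\|_1\le Ck$. This proves the first bound in (42), and shows that $|A_\tau F_\tau|\le Ck$.

Finally, truncate $\Xi$ at the levels $\pm\sup|A_\tau F_\tau|/\inf w_\tau$. This does not increase the integral in (43). It does not increase $\|\varepsilon\|_{\sigma_\tau}$ either, since it reduces the variation of $\Xi$ on every interval. By uniqueness $|\Xi|\le Ck$, which completes the proof of (42).

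**4. The lower endpoint.** Suppose $H>0$. By (30) and (42), the integral in (32) is $O(k^2)$. The jump of $F_{q_-}$ at $q_-$ equals $2x(q_-)g_{q_-}(a,q_-)/k^2$, and it is $O(k)$ by (42). Hence $g_{q_-}(a,q_-)=O(k^3)$, and $Z_*=O(k^{-2})$.

Suppose $H=0$. By (29), $g_\tau(a,b)=\int_0^b(w_\tau F_\tau+A_\tau F_\tau)$. This vanishes at $b=0$, so $Z_*=0$. By (42), its derivative in $b$ is $O(k)$ on $[0,a']$.

To prove (41), apply (17) to the blocks $0$ and $\tau$. By (14) and (30), the kernel term is at most

$$
C\,\|F_0\|_2\|F_\tau\|_2\int_0^\tau x\,ds\le Ck\tau^2 .
$$

The measures $\sigma_\tau$ and $\sigma_0$ differ only on $[0,\tau]$, where each has mass at most $C\tau/k^2$. There are two cases for the second term of (17).

- If $\tau\le k$, use $|g_0g_\tau|\le Ck^2\tau^2$ on $[0,\tau]$. The term is at most $C\tau^3\le Ck\tau^2$.
- If $\tau\ge k$, write the integral as $\int_{[0,\tau]}g_0\,df_\tau-\int_{[0,\tau]}g_\tau\,df_0$. Integration by parts and (42) bound each piece by $Ck^2\tau\le Ck\tau^2$.

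This proves (41). Collecting the terms of (33), we obtain the following.

**Result 4.** *At every $\beta<\infty$ and $H\ge0$ in the RSB phase, (2) holds at each $q\in(q_-,q_+)$ with $\rho(q)>0$, and $G_{\mathcal R}=O(k^{-2})$ there.*

For $H>0$ this covers every interior overlap. For $H=0$ it covers an open dense set of overlaps, which by (26) contains all sufficiently small positive ones.

## 7. Conclusion

The weights $1,2,4$ in the RFT of the mass-matrix turn every LA block into a covariance of the single family $W^a=Sm_a-\frac12m_a^2$. This allowed us to interpolate between consecutive blocks and to rewrite their signed sum as a sum of nonnegative terms. Whenever the replicon masses are positive, the LA sector raises the Gaussian free energy, except in the zero-field paramagnet, where it contributes nothing. The vanishing found in [19] at order $n^2$ therefore does not extend to the free energy itself.

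For the Parisi solution, the covariance is locally that of a Brownian motion with variance rate $w(q)=\beta^4\mathbb E\chi_q^3$. This function takes the place of the cubic coupling of the truncated model. Together with $x(q)$ it fixes the amplitudes (1)-(3) at every positive temperature in the RSB phase. The leading singularities of the free energy and of the propagator (2) both come from the LA sector.

If the momentum integral is taken after $R\to\infty$, the Gaussian free energy per spin is infrared finite exactly in dimensions $d\ge2$. At the overlaps covered by Result 4, the local fluctuation $\int d^dk\,G(q;k)$ is infrared finite exactly for $d\ge4$, and diverges logarithmically for $d=3$. Neither a magnetic field nor a low positive temperature removes this divergence within the RSB phase.

Our estimates hold at fixed $\beta$ and $H$, and we do not claim uniformity near the AT line or as $T\to0$ or $H\to0$. They also leave open whether the singularities cancel at higher orders of the loop expansion, as suggested in [12].
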